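\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PU}{P_\perp^U}
\newcommand{\PZ}{P_\perp^Z}
\newcommand{\tM}{\widetilde M}
\newcommand{\tD}{\widetilde D}
\newcommand{\tU}{\widetilde U}
\newcommand{\tO}{\widetilde O}

\title{Outlier Robust PCA in Operator Norm\\ up to the Sharp Outlier Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the column space of a rank-$r$, $\mu$-incoherent matrix $L\in\R^{d\times n}$ after an arbitrary noise matrix $N$ has been added and an $\alpha$ fraction of the columns has been replaced by outliers. Cherapanamjeri, Jain and Netrapalli obtained error $O(\sqrt r\|N\|_F)$ for $\alpha\mu^2r\le1/128$. They asked whether an operator norm guarantee is possible, as it is for PCA without outliers.

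We show that it is. For every fixed value of $\alpha\mu^2r$ below $1/2$, we compute in time $\tO(ndr)$ an $r$-dimensional subspace with operator norm error $O(\|N\|_2)$, or one with Frobenius error $O(\|N\|_F)$, without knowing the noise level. Given the noise level, a convex program achieves error $4\|N\|/\sqrt{1-2\alpha\mu^2r}$ in any prescribed Schatten $p$-norm, $2\le p\le\infty$. This bound is minimax optimal within a factor of $6$, and recovery is impossible once $\alpha\mu^2r\ge1/2$. For Gaussian noise, our results remove the $n\gtrsim d^2$ requirement and the quadratic running time of the earlier algorithm, which answers two further questions of the same authors.
\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) owes much of its usefulness to a simple perturbation bound. Suppose that $D=L+N\in\R^{d\times n}$, where $L$ has rank $r$, and let $U$ consist of the top $r$ left singular vectors of $D$. Then
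\begin{equation}\label{eq:pca}
\|(I-UU^\top)L\|_2\le 2\|N\|_2 .
\end{equation}
It matters that the right side is an operator norm. For noise that is spread over many directions, $\|N\|_2$ is smaller than $\|N\|_F$ by a factor of about $\sqrt{\min\{d,n\}}$.

One corrupted column is enough to destroy \eqref{eq:pca}. In outlier robust PCA (\textbf{OR-PCA}) we observe $M=L+N+C$, where $C$ has at most $\alpha n$ nonzero columns, and we must still return an $r$-dimensional subspace that nearly contains the columns of $L$. To make this well posed, the right singular vectors of $L$ are assumed to be $\mu$-incoherent.

The strongest guarantees we know of in this model are those of Cherapanamjeri, Jain and Netrapalli~\cite{CJN}. For $\alpha\mu^2r\le1/128$, their algorithm TORP-N attains Frobenius error $60\sqrt r\|N\|_F$ in roughly the time of PCA. Their algorithm TORP-G attains operator norm error $4\sqrt{\log d}\,\|N\|_2$, but it needs Gaussian noise, at least $d^2$ columns, and time quadratic in $n$. They left open whether an operator norm bound holds for arbitrary noise. They also asked whether the sample size and the running time in the Gaussian case can be reduced.

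\medskip\noindent{\em Technical Challenges}: An operator norm bound faces two obstacles.
\begin{itemize}
\item \emph{Inliers can fail the natural columnwise tests.} TORP-N discards columns with a large residual or a large leverage, and its analysis uses $\|N\|_F$ to count the inliers affected. Noise of small operator norm can inflate these quantities for very many inliers at once.
\item \emph{There is no spare dimension.} A spurious direction created by outliers may be stronger than a true one. Spectral filtering can confine the spurious directions to a subspace of dimension $\tO(r)$, but the singular values do not reveal which $r$ directions to keep.
\end{itemize}
We use tests that involve all columns jointly. Both of our algorithms assign weights to the columns so that the weighted data splits into an incoherent part and a part of small norm. The incoherent part is not required to have low rank. Low rank then comes for free, up to the noise level: a strong direction orthogonal to $L$ would have to be carried by the outliers, and they are too few to carry an incoherent direction.

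\medskip\noindent{\em Contributions}: Let $\delta=1-2\alpha\mu^2r$.
\begin{enumerate}
\item {\em Arbitrary noise, nearly-PCA time.} For every $\delta>0$, we obtain error $O(\delta^{-3}\|N\|_2)$ in operator norm, or $O(\delta^{-3}\|N\|_F)$ in Frobenius norm, in time $\tO(ndr/\delta^3)$. The noise level need not be known, and no gap or condition number enters the error.
\item {\em Optimal error.} A convex program achieves error $4\|N\|/\sqrt\delta$ in any prescribed Schatten $p$-norm with $p\ge2$. No estimator can guarantee error below $\frac23\|N\|/\sqrt\delta$, and for $\delta\le0$ the subspace is not identifiable.
\item {\em Gaussian noise.} For fixed $\delta>0$ and all $n,d$, we obtain error $O(\sigma(\sqrt n+\sqrt d))$ in time $\tO(ndr)$, even if the outliers depend on the noise.
\end{enumerate}
Tables~\ref{tab:arb} and~\ref{tab:gau} compare these bounds with earlier ones.

\begin{table}[h]
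\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
 & $\alpha\mu^2r$ & Norm & Error $\|(I-UU^\top)L\|$ & Run time\\\hline
Outlier Pursuit \cite{XCS} & small constant & Frobenius & $O(\sqrt n)\,\|N\|$ & polynomial\\\hline
TORP-N \cite{CJN} & $\le1/128$ & Frobenius & $60\sqrt r\,\|N\|$ & $\tO(ndr)$\\\hline
Theorem~\ref{thm:fast} & $<1/2$ & operator or Frobenius & $O(\delta^{-3})\,\|N\|$ & $\tO(ndr/\delta^3)$\\\hline
Theorem~\ref{thm:cvx} & $<1/2$ & Schatten, $p\ge2$ & $4\delta^{-1/2}\|N\|$ & polynomial\\\hline
Theorem~\ref{thm:lb} & $<1/2$ & Schatten, $p\ge2$ & $\ge\frac23\delta^{-1/2}\|N\|$ & any\\\hline
\end{tabular}
\caption{Arbitrary noise. In each row, error and noise are measured in the same norm.}\label{tab:arb}
\medskip
\begin{tabular}{|l|c|c|c|c|}\hline
 & $\alpha\mu^2r$ & Number of columns & Operator norm error & Run time\\\hline
TORP-G \cite{CJN} & $\le1/1024$ & $n\gtrsim\mu^2r^2d^2\log d$ & $O(\sigma\sqrt{n\log d})$ & $\tO(n^2dr)$\\\hline
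Corollary~\ref{cor:gau} & any constant $<1/2$ & any & $O(\sigma(\sqrt n+\sqrt d))$ & $\tO(ndr)$\\\hline
\end{tabular}
\caption{Gaussian noise with entrywise variance $\sigma^2$.}\label{tab:gau}
\end{table}

\noindent\textbf{Paper Outline}: Section~\ref{sec:form} defines the model and Section~\ref{sec:res} states the results. Sections~\ref{sec:fast} and~\ref{sec:cvx} describe the two algorithms. Section~\ref{sec:proofs} derives the theorems from a few lemmas, which are proved in the appendices. Section~\ref{sec:conc} lists what remains open.

\subsection{Related Works}
Earlier guarantees can be grouped by what they assume about the inliers.

a) \emph{Incoherent low-rank inliers.} Xu, Caramanis and Sanghavi~\cite{XCS} analyzed Outlier Pursuit in our model, and \cite{CJN} improved its noise dependence and running time. Theorem~4 of \cite{CJN} avoids the factor $\sqrt r$ when $\|N\|_F\le\sigma_r(L)/16$, but still measures the noise in Frobenius norm. The bounds for column-sparse decomposition in \cite{ANW,KLT} assume a bound on the entries or columns of $L$ in place of incoherence. They contain a term that does not vanish with the noise.

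b) \emph{Resilient or stable inliers.} The closest operator norm result is due to Steinhardt, Charikar and Valiant~\cite{SCV}. For an inlier matrix $X$, they find a matrix $P$ of rank at most $15r$ with $\|(I-P)X\|_2=O(\sigma_{r+1}(X))$. They require every large subset of the \emph{noisy} inliers to span the column space of $X$ in a well-conditioned way. This fails, for instance, if one column has noise in a direction of its own. On the other hand, it can hold with a constant outlier fraction at every rank, so their hypothesis and ours are incomparable. The fast robust PCA algorithms of \cite{JLT,DKPP,JKL} likewise assume stability of the whole inlier covariance. As in HR-PCA~\cite{XCM}, their guarantee concerns the fraction of variance captured. We assume nothing about $N$ and return exactly $r$ directions.

c) \emph{Other settings.} Bhaskara and Kumar~\cite{BK} obtain relative Frobenius error without incoherence, using more than $r$ directions. Maunu and Lerman~\cite{ML} treat adversarial outliers with zero or small noise under conditions on the directions of the inliers. RANSAC+~\cite{CMF} handles Gaussian noise and small-ball inliers. Its error involves the trace of the noise covariance, and its running time is exponential in $r$.

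Several of our tools are borrowed. Filtering originates in \cite{DKK}. We use its soft form~\cite{SCV} with the binary search of Dong, Hopkins and Li~\cite{DHL}, who also combined filtering with matrix multiplicative weights~\cite{AK}. Our first stage adapts the reductions to low dimension used in list-decodable mean estimation~\cite{CMY,DKKLT}, with a trace-power potential as in \cite{JLT,DKPP}. The first algorithm of \cite{BK} similarly alternates between deleting columns and enlarging a subspace. Repeated whitening appears in robust covariance estimation~\cite{CDGW}, and TORP-G already scores a column by its Euclidean distance to an ellipsoid. Convex relaxations of projectors are used in \cite{LMTZ}, and \cite{SCV} also reconstructs columns from one another. To our knowledge, the program in Section~\ref{sec:cvx} and the contraction argument of Lemma~\ref{lem:contract} are new.

\subsection{Notations}
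We write $A_i$ for the $i$th column of $A$ and $\sigma_j(A)$ for its $j$th largest singular value. The Schatten norm $\|A\|_{(p)}$ is the $\ell_p$ norm of the singular values. The operator norm is $\|A\|_2=\|A\|_{(\infty)}$ and the Frobenius norm is $\|A\|_F=\|A\|_{(2)}$. For vectors, $\|x\|$ is the Euclidean norm and $\|x\|_Y^2=x^\top Yx$. If $U$ has orthonormal columns, then $\PU=I-UU^\top$.

For $J\subseteq[n]$, let $\one_J$ be the indicator vector of $J$ and let $I_J=\operatorname{diag}(\one_J)$. For weights $w\in[0,1]^n$, let $W=\operatorname{diag}(w)$ and $W_J=WI_J$. We will often use that $AA^\top\preceq BB^\top$ implies $\|XA\|_{(p)}\le\|XB\|_{(p)}$ for every $X$.

Running times count operations on real numbers. A full SVD of an $a\times b$ matrix is charged $O(ab\min\{a,b\})$. Truncated SVDs of large matrices are not assumed to be exact.

\section{Problem Formulation}\label{sec:form}
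We observe $M=D+C\in\R^{d\times n}$, where $D=L+N$. The noise $N$ is arbitrary. The matrix $C$ is arbitrary except that the set $S$ of its nonzero columns has size at most $\alpha n$. Columns in $S$ are outliers, and columns in $G=[n]\setminus S$ are inliers. We make the same assumption on $L$ as \cite{CJN}.

\begin{assumption}\label{as:inc}
$L$ has rank $r$, and its SVD $L=U^*\Sigma^*(V^*)^\top$ satisfies $\|e_i^\top V^*\|\le\mu\sqrt{r/n}$ for all $i\in[n]$.
\end{assumption}

Given $M,r,\mu$ and $\alpha$, the goal is to find $U\in\R^{d\times r}$ with orthonormal columns such that $\PU L$ is small. We do not require $L$ to be the best rank-$r$ approximation of $D$. Throughout,
\[
h=\frac{\mu^2r}{n},\qquad k=\alpha n,\qquad \beta=hk=\alpha\mu^2r,\qquad \delta=1-2\beta .
\]
Every vector $x$ in the row space of $L$ satisfies $x_i^2\le h\|x\|^2$. Summing this over the missing weight shows that, for all $w\in[0,1]^n$,
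\begin{equation}\label{eq:keep}
LW_GL^\top\succeq\Big(1-\beta-h\sum_{i\in G}(1-w_i)\Big)LL^\top .
\end{equation}

\section{Our Results}\label{sec:res}
\subsection{Arbitrary Noise -- Nearly-PCA Time}
Fix an accuracy $\epsilon>0$ and a failure probability $\zeta\in(0,1)$. The notation $\tO$ hides fixed powers of
\[
\Lambda=\log\Big(\frac{nd}{\delta\zeta}\Big(2+\frac{\|M\|_F}{\epsilon}\Big)\Big).
\]

\begin{theorem}[Arbitrary Noise]\label{thm:fast}
Let Assumption~\ref{as:inc} hold with $\alpha\mu^2r<1/2$, and let $\|\cdot\|_\star$ be either $\|\cdot\|_2$ or $\|\cdot\|_F$. Algorithm~\ref{alg:fast} runs in time $\tO(ndr/\delta^3)$. With probability at least $1-\zeta$, its output $U\in\R^{d\times r}$ satisfies
\[
\|(I-UU^\top)L\|_\star\le 3\,(16/\delta)^3\,\|N\|_\star+\epsilon .
\]
\end{theorem}
\noindent\textbf{Remarks}: Let $\delta$ be a constant, and ignore $\epsilon$.
\begin{itemize}
\item The operator norm case recovers \eqref{eq:pca} up to a constant. It gives $\|\PU U^*\|_2=O(\|N\|_2/\sigma_r(L))$. If $L$ is the best rank-$r$ approximation of $D$, it also gives $\|\PU D\|_2=O(\sigma_{r+1}(D))$.
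\item Since $L$ has rank $r$, the same output has Frobenius error $O(\sqrt r\|N\|_2)$. So in the bound $O(\sqrt r\|N\|_F)$ of \cite[Theorem~2]{CJN}, one can either replace $\|N\|_F$ by $\|N\|_2$ or delete the factor $\sqrt r$.
\item The numerical constant is large, and the running time has more logarithmic factors than that of TORP-N. We have not optimized either.
\end{itemize}

\subsection{Arbitrary Noise -- Optimal Error}
\begin{theorem}[Optimal Error]\label{thm:cvx}
Let Assumption~\ref{as:inc} hold with $\alpha\mu^2r<1/2$. Let $p\in[2,\infty]$, and let $\nu>0$ satisfy $\nu\ge\|N\|_{(p)}$. Algorithm~\ref{alg:cvx} runs in time polynomial in $n$, $d$ and $\log(2+\|M\|_F/\nu)$. It returns $U\in\R^{d\times r}$ with
\[
\|(I-UU^\top)L\|_{(p)}\le\frac{4\nu}{\sqrt{1-2\alpha\mu^2r}} .
\]
If $\alpha\mu^2r\le1/128$, the right side can be replaced by $2.6\,\nu$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lb}
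Suppose that $d>r$, that $\mu^2\ge2$, and that $\alpha n$ and $n/(\mu^2r)$ are positive integers. For every randomized estimator $U=U(M)\in\R^{d\times r}$, there is an instance satisfying Assumption~\ref{as:inc}, in which $L$ is the best rank-$r$ approximation of $D$, with the following property.
\begin{enumerate}
\item If $\alpha\mu^2r<1/2$, then $N\ne0$, and for all $p\in[2,\infty]$,
\[
\big(\E\|(I-UU^\top)L\|_{(p)}^2\big)^{1/2}\ge\frac23\cdot\frac{\|N\|_{(p)}}{\sqrt{1-2\alpha\mu^2r}} .
\]
\item If $\alpha\mu^2r\ge1/2$, then $N=0$ and yet $\E\|(I-UU^\top)L\|_2^2>0$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Remarks}:
\begin{itemize}
\item Together, these theorems determine the minimax error within a factor of $6$, uniformly in the dimensions, the rank, the norm and the outlier fraction.
\item Under the hypotheses of \cite[Theorem~2]{CJN}, and with the noise level known, the factor $60\sqrt r$ becomes $2.6$. The factor for PCA without outliers in \eqref{eq:pca} is $2$.
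\end{itemize}

\subsection{Gaussian Noise}
\begin{corollary}\label{cor:gau}
In Theorem~\ref{thm:fast}, let the entries of $N$ be independent $\mathcal N(0,\sigma^2)$ variables, and let $C$ depend arbitrarily on $N$. With probability at least $1-\zeta-e^{-(n+d)/2}$, the output for the operator norm satisfies
\[
\|(I-UU^\top)L\|_2\le O(\delta^{-3})\,\sigma(\sqrt n+\sqrt d)+\epsilon .
\]
\end{corollary}
\begin{proof}
We have $\|N\|_2\le\sigma(\sqrt n+\sqrt d+t)$ with probability at least $1-e^{-t^2/2}$ \cite{DSz}. Take $t=\sqrt{n+d}$ and apply Theorem~\ref{thm:fast} conditionally on $N$ and $C$.
\end{proof}

\section{Outlier Robust PCA: Nearly-PCA Time}\label{sec:fast}
Let $c$ be a sufficiently large absolute constant, and let $\ell$ be the least odd integer with $\ell\ge\max\{3,\log d\}$. Set
\[
\xi=\frac{\delta}{16},\qquad \rho=(1+\xi)\sqrt{2h},\qquad q=\lceil c(r/\xi+\Lambda)\rceil,\qquad T_1=\lceil c\ell\Lambda\rceil,\qquad T_2=\lceil c\Lambda/\xi\rceil .
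\]
The algorithm maintains column weights $w$ and uses three subroutines.
\begin{itemize}
\item $\textsc{Filter}(\tau,b)$ takes scores $\tau_i\ge0$ and a budget $b$. It replaces each $w_i$ by $w_i(1-\tau_i/\tau_{\max})^j$, where $\tau_{\max}=\max_i\tau_i$ and $j\ge0$ is the least integer for which the new weights satisfy $\sum_iw_i\tau_i\le b/\xi$. If all scores are zero, it does nothing.
\item $\textsc{Top}(A)$ returns at most $q$ orthonormal vectors $Z'$ in the column space of $A$. With probability at least $0.99$, they satisfy $\|P_\perp^{Z'}A\|_2\le(1+\frac1{2\ell})\sigma_{q+1}(A)$. See Fact~\ref{fact:svd}.
\item $\textsc{Clip}(a,Y)$ returns a vector $x$ with $\|x\|\le(1+\xi)\rho$ and $\|a-x\|_Y\le\min_{\|y\|\le\rho}\|a-y\|_Y$. See Appendix~\ref{app:clip}.
\end{itemize}

For each guess $s$ of the noise level, the algorithm runs two stages. Stage~1 finds a subspace $Z$ of dimension $\tO(r/\delta)$ outside of which the weighted data has small operator norm. Stage~2 works inside $Z$. Each of its rounds whitens the data, after which the columns of $L$ lie in the ball of radius $\rho$. Columns are scored by their distance to this ball in a metric $Y_t$. The metric is updated to emphasize the directions in which the residual is still large.

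\begin{algorithm}[ht]
\caption{Outlier robust PCA by filtering}\label{alg:fast}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $M$, $r$, $\mu$, $\alpha$, norm $\star\in\{2,F\}$, accuracy $\epsilon$, failure probability $\zeta$
\FOR{$s=\epsilon\xi^3,\ 2\epsilon\xi^3,\ 4\epsilon\xi^3,\dots$}
\STATE $w\leftarrow\one$, \ $Z\leftarrow$ empty matrix, \ $\lambda\leftarrow s^2/\xi^4$; \ $\bar s\leftarrow s$ if $\star=2$, and $\bar s\leftarrow s/\sqrt r$ if $\star=F$
\FOR{$T_1$ rounds (Stage 1)}
\STATE Append $\textsc{Top}(\PZ MW^{1/2})$ to $Z$
\STATE Draw $\Gamma\in\R^{q\times d}$ with independent $\mathcal N(0,1/q)$ entries; \ $\Psi\leftarrow\Gamma\,(\PZ MWM^\top\PZ)^{(\ell-1)/2}$
\STATE \textsc{Filter} with $\tau_i=\|\Psi M_i\|^2$ and $b=2r\|\Psi MW^{1/2}\|_2^2+\bar s^2\|\Psi\|_F^2$
\ENDFOR
\STATE $\tM\leftarrow Z^\top M\in\R^{m\times n}$
\FOR{$T_2$ rounds (Stage 2)}
\STATE $B\leftarrow\tM W\tM^\top+\lambda I$, \ $A\leftarrow B^{-1/2}\tM$
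\FOR{$t=1,\dots,T_2$}
\STATE $Y_t\leftarrow\exp(P_1+\dots+P_{t-1})$, so that $Y_1=I$
\STATE $(X_t)_i\leftarrow\textsc{Clip}(A_i,Y_t)$ for all $i$, \ $R_t\leftarrow A-X_t$
\STATE \textsc{Filter} with $\tau_i=\|(R_t)_i\|_{Y_t}^2$ and $b=\xi^4\tr Y_t$
\STATE $P_t\leftarrow$ projector onto the left singular vectors of $R_tW^{1/2}$ with singular value above $\xi$
\ENDFOR
\ENDFOR
\IF{$\star=F$}
\STATE Recompute $B$ and $A$; \ \textsc{Filter} with $\tau_i=\max\{\|A_i\|-\rho,0\}^2$ and $b=\xi^4$
\ENDIF
\IF{$\sum_i(1-w_i)\le k/(1-\xi)$}
\STATE \textbf{Return} $U=Z\tU$, where $\tU$ holds the top $r$ left singular vectors of $\tM W^{1/2}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $m<r$, we take $\tU=I_m$ and complete $U$ to $r$ columns arbitrarily, which can only lower the error.

\medskip\noindent{\em Time Complexity}: Every call to \textsc{Filter} satisfies
\begin{equation}\label{eq:range}
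\sum_i\tau_i\le b\,\|M\|_F^2/\bar s^2 .
\end{equation}
In Stage~1 this holds because $b\ge\bar s^2\|\Psi\|_F^2$. In the later calls, $\tau_i\le\|A_i\|^2b/\xi^4$ and $\|A\|_F^2\le\xi^4\|M\|_F^2/s^2$. By \eqref{eq:range}, no weight changes once $\bar s\ge\|M\|_F$, so only $O(\Lambda)$ guesses are tried. Moreover, $\tau_i(1-\tau_i/\tau_{\max})^j\le\tau_{\max}/j$. Hence the exponent in \textsc{Filter} is at most $\lceil n\|M\|_F^2/\bar s^2\rceil$, and binary search finds it in time $\tO(n)$.

The columns of $Z$ are orthonormal and lie in the column space of $M$. Thus $m\le\min\{d,n,qT_1\}$, and in particular $m=\tO(r/\delta)$. We compute $\Psi$ by multiplying from left to right, without forming a $d\times d$ matrix. A round of Stage~1 then costs $\tO(nd(q+m)+nq^2)=\tO(ndr/\delta^2)$. Each of the $T_2^2=\tO(\delta^{-2})$ inner steps of Stage~2 costs $\tO(nm^2)\le\tO(ndm)$. The total is $\tO(ndr/\delta^3)$.

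\medskip\noindent{\em Parameters}: Upper bounds on $\mu$ and $\alpha$ suffice, provided they satisfy $\alpha\mu^2r<1/2$. Nothing about $N$ or the singular values of $L$ is needed.

\section{Outlier Robust PCA: Optimal Error}\label{sec:cvx}
Suppose we knew the inlier set $G$ and the projector $P$ onto the row space of $LI_G$. Then $P$ would have a small diagonal, and $M(I_G-P)$ would consist of noise only. Algorithm~\ref{alg:cvx} relaxes $I_G$ to a weight matrix and $P$ to a positive semidefinite matrix. Put
\[
h'=\frac{h}{1-\beta},\qquad g=\sqrt{kh'}=\sqrt{\frac{\beta}{1-\beta}}<1 .
\]

\begin{algorithm}[ht]
\caption{Outlier robust PCA by convex reweighting}\label{alg:cvx}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $M$, $r$, $\mu$, $\alpha$, exponent $p$, noise bound $\nu$
\STATE Over $w\in\R^n$ and symmetric $P\in\R^{n\times n}$, minimize $\sum_i(1-w_i)^2$ subject to
\begin{equation}\label{eq:sdp}
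0\preceq P\preceq W\preceq I,\qquad P_{ii}\le h'w_i\ \ (i\in[n]),\qquad \|M(W-P)M^\top\|_{(p/2)}\le\nu^2
\end{equation}
\STATE \textbf{Return} the top $r$ left singular vectors $U$ of $MW^{1/2}$
\end{algorithmic}
\end{algorithm}

The program is convex because $p\ge2$, and it is semidefinite for the operator and Frobenius norms. It has no rank constraint and no nuclear norm penalty.

\medskip\noindent{\em Time Complexity}: The analysis needs only a feasible point whose objective is within $10^{-4}$ of the minimum. Let $t=\frac12\min\{1,\nu^2/\|M\|_F^2\}$. The feasible set is bounded and contains a ball of radius $t/\operatorname{poly}(n)$ around the point $w=t\one$, $P=\frac t2\min\{h',1\}I$. Eigendecompositions provide a separation oracle. The ellipsoid method~\cite{GLS} therefore finds a suitable point in the time stated in Theorem~\ref{thm:cvx}.

\section{Proof Overview}\label{sec:proofs}
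We start with the convex program, whose analysis is shorter.

\subsection{Optimal Error---Theorem~\ref{thm:cvx}}
The proof has two steps. First, the objective forces the weights to retain a constant fraction of $L$ in every direction. Second, the constraints prevent the outliers from supporting a strong direction of their own. The two lemmas are proved in Appendices~\ref{app:retain} and~\ref{app:unc}.

\begin{lemma}\label{lem:retain}
If $\nu\ge\|N\|_{(p)}$, then every feasible point of \eqref{eq:sdp} whose objective is within $10^{-4}$ of the minimum satisfies
\[
LW_GL^\top\succeq0.98\,(1-g/2)(1-\beta)\,LL^\top .
\]
\end{lemma}

\begin{lemma}\label{lem:unc}
Every feasible point of \eqref{eq:sdp} satisfies $(1-g)W\preceq(W-P)+W_G$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Let $Q=I-U^*(U^*)^\top$. Then $QMI_G=QNI_G$, so Lemma~\ref{lem:unc} gives
\[
(1-g)\,QMWM^\top Q\preceq QM(W-P)M^\top Q+QNW_GN^\top Q .
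\]
Each term on the right has Schatten $(p/2)$-norm at most $\nu^2$. By the Eckart--Young--Mirsky theorem,
\[
\|\PU MW^{1/2}\|_{(p)}\le\|QMW^{1/2}\|_{(p)}\le\nu\sqrt{2/(1-g)} .
\]
Since $LW_G^{1/2}=(M-N)W_G^{1/2}$, we get $\|\PU LW_G^{1/2}\|_{(p)}\le\nu(1+\sqrt{2/(1-g)})$. Lemma~\ref{lem:retain} now yields
\[
\|\PU L\|_{(p)}\le1.011\,f(\beta)\,\nu,\qquad f(\beta)=\frac{1+\sqrt{2/(1-g)}}{\sqrt{(1-g/2)(1-\beta)}} .
\]
The function $f$ is increasing and $f(1/128)<2.55$, which gives the constant $2.6$. For general $\beta$, we use $\delta=(1-\beta)(1-g^2)$ and $1-g^2\le\frac98(1-g/2)$ to obtain
\[
f(\beta)\sqrt\delta=\sqrt{\frac{1-g^2}{1-g/2}}+\sqrt{\frac{2(1+g)}{1-g/2}}\le\sqrt{9/8}+\sqrt8<3.9 .
\]
Since $1.011\cdot3.9<4$, the theorem follows.
\end{proof}

\subsection{Nearly-PCA Time---Theorem~\ref{thm:fast}}
Write $\nu=\|N\|_\star$ and $\tD=Z^\top D$. We establish three properties of the run with guess $s$.
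\begin{itemize}
\item[] \textbf{Step 1:} If $s\ge\nu$, little weight is removed, so the algorithm stops (Lemma~\ref{lem:safe}).
\item[] \textbf{Step 2:} After Stage~1, the weighted data is small outside $Z$ (Lemma~\ref{lem:reduce}).
\item[] \textbf{Step 3:} Each round of Stage~2 contracts the outliers' contribution inside $Z$ (Lemma~\ref{lem:contract}).
\end{itemize}
Steps 2 and 3 hold even if the guess is too small. This is why the noise level need not be known. The proofs are in Appendices~\ref{app:safe}--\ref{app:contract}.

\begin{lemma}\label{lem:safe}
If $s\ge\nu$, then $\sum_i(1-w_i)\le k/(1-\xi)$ throughout the run, for every outcome of the random choices.
\end{lemma}

\begin{lemma}\label{lem:reduce}
For every $s\ge\epsilon\xi^3$, with probability at least $1-e^{-T_1/8}$, Stage~1 ends with
\[
\|\PZ MW^{1/2}\|_2\le7\bar s/\sqrt\xi .
\]
\end{lemma}

\begin{lemma}\label{lem:contract}
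For every $s>0$, if a round of Stage~2 starts with weights $w$ and ends with weights $w'$, then
\[
\tM W'_S\tM^\top\preceq(1-\xi)\,(\tM W\tM^\top+\lambda I).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
The running time was bounded in Section~\ref{sec:fast}. There are $O(\Lambda)$ guesses, so for large $c$ the conclusion of Lemma~\ref{lem:reduce} holds for all of them with probability at least $1-\zeta$. Assume this event. The bound in that lemma persists after Stage~1, because weights only decrease. Consider the run that returns $U$. By Lemma~\ref{lem:safe}, its guess satisfies $s\le\max\{\epsilon\xi^3,2\nu\}$.

We always have $\tM W_G\tM^\top\preceq\tD\tD^\top$. Lemma~\ref{lem:contract} therefore gives the recursion
\[
\tM W'_S\tM^\top\preceq(1-\xi)\big(\tM W_S\tM^\top+\tD\tD^\top+\lambda I\big).
\]
The choice of $T_2$ ensures $(1-\xi)^{T_2}\|M\|_2^2\le\lambda$. So at the end of Stage~2,
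\[
\tM W_S\tM^\top\preceq\lambda I+(\xi^{-1}-1)(\tD\tD^\top+\lambda I),
\qquad\text{and hence}\qquad
\tM W\tM^\top\preceq\xi^{-1}(\tD\tD^\top+\lambda I).
\]
Let $Q$ be the projector in $\R^m$ onto the orthogonal complement of the columns of $Z^\top L$. Put $\omega=\xi^{-5/2}(\nu+s)$. Since $Q\tD=QZ^\top N$,
\begin{equation}\label{eq:opQ}
\|Q\tM W^{1/2}\|_2^2\le(\nu^2+\lambda)/\xi\le\omega^2 .
\end{equation}

Suppose that $\star=F$. By \eqref{eq:opQ}, the recomputed matrix $B$ satisfies $\|QB^{1/2}\|_2^2\le\omega^2+\lambda\le2\omega^2$. The scores in the last call satisfy $\|A_i\|\le\rho+\sqrt{\tau_i}$. After that call,
\[
\|AW_S^{1/2}\|_F\le\rho\sqrt k+\xi^{3/2}=(1+\xi)\sqrt{1-16\xi}+\xi^{3/2}\le1 .
\]
Separating outliers from inliers gives
\[
\|Q\tM W^{1/2}\|_F^2\le\|QB^{1/2}\|_2^2\,\|AW_S^{1/2}\|_F^2+\|N\|_F^2\le3\omega^2 .
\]
So for either norm, the final weights satisfy $\|Q\tM W^{1/2}\|_\star\le2\omega$. Since $I-Q$ has rank at most $r$, it follows that $\|P_\perp^{\tU}\tM W^{1/2}\|_\star\le2\omega$.

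Let $\Pi$ be the projector onto the row space of $LW_G^{1/2}$. Its rank is at most $r$, so $\bar s\|\Pi\|_\star\le s$. We have $LW_G^{1/2}=(M-N)W_G^{1/2}\Pi$ and $\PU=\PZ+ZP_\perp^{\tU}Z^\top$. Therefore
\[
\|\PU LW_G^{1/2}\|_\star\le\|\PZ MW^{1/2}\|_2\|\Pi\|_\star+\|P_\perp^{\tU}\tM W^{1/2}\|_\star+\nu
\le\frac{7s}{\sqrt\xi}+2\omega+\nu\le3\omega .
\]
Finally, the stopping test gives $h\sum_i(1-w_i)\le\beta/(1-\xi)\le\beta+\xi$. By \eqref{eq:keep}, $LW_GL^\top\succeq(\delta-\xi)LL^\top=15\xi LL^\top$. We conclude that
\[
\|\PU L\|_\star\le\frac{3\omega}{\sqrt{15\xi}}\le\xi^{-3}(\nu+s)\le3\xi^{-3}\nu+\epsilon .\qedhere
\]
\end{proof}

\subsection{Lower Bound---Theorem~\ref{thm:lb}}
We construct one matrix with two valid decompositions. This is a noisy version of the standard non-identifiability example (see \cite{XCS,ML}).

\begin{proof}
Let $a=1/h$, which is an integer. If $2k<a$, choose sets $S_1,S_2$ of size $k$ and sets $J_1,J_2$ of size $a-2k=\delta a$. If $2k\ge a$, choose $S_1,S_2$ of sizes $\lceil a/2\rceil$ and $\lfloor a/2\rfloor$, both at most $k$, and let $J_1=J_2=\emptyset$. In both cases, choose $J_3,\dots,J_{r+1}$ of size $a$. All these sets can be taken disjoint, since $(r+1)a\le\mu^2ra=n$. Define
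\[
L^{0}=2\sqrt r\sum_{j=3}^{r+1}e_j\one_{J_j}^\top,\qquad
M=L^0+e_1\one_{S_1\cup J_1}^\top+e_2\one_{S_2\cup J_2}^\top .
\]
For $\{i,j\}=\{1,2\}$ we have $M=L^i+N^i+C^i$, where
\[
L^i=L^0+e_i\one_{S_1\cup S_2\cup J_i}^\top,\qquad N^i=e_j\one_{J_j}^\top,\qquad C^i=(e_j-e_i)\one_{S_j}^\top .
\]
The $r$ nonzero rows of $L^i$ are multiples of indicators of disjoint sets of size $a$, so Assumption~\ref{as:inc} holds. The matrix $N^i$ is supported on a different row and on different columns, and $\|N^i\|_2<\sqrt a=\sigma_r(L^i)$. Thus $L^i$ is the best rank-$r$ approximation of $L^i+N^i$.

Let $\pi_j=\E\|\PU e_j\|^2$ and $\mathcal E=\max_{i=1,2}\E\|\PU L^i\|_2^2$. Since $U$ has $r$ columns, $\sum_{j\le r+1}\pi_j\ge1$. Applying $\PU L^i$ to the normalized rows of $L^i$ shows that $\mathcal E\ge a\pi_j$ for $j=1,2$, and that $\mathcal E\ge4ra\pi_j$ for $3\le j\le r+1$. Summing gives $a\le(2+\frac14)\mathcal E$, that is, $\sqrt{\mathcal E}\ge\frac23\sqrt a$. In the first case, $\|N^i\|_{(p)}=\sqrt{\delta a}$ for all $p$. In the second, $N^i=0$. Both claims follow because $\|\cdot\|_{(p)}\ge\|\cdot\|_2$.
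\end{proof}

\section{Conclusions and Future Works}\label{sec:conc}
When $\alpha\mu^2r$ is bounded away from $1/2$, adversarial columns cost only a constant factor in the worst-case error of PCA and logarithmic factors in its running time. As $\alpha\mu^2r$ approaches $1/2$, the minimax error grows like $(1-2\alpha\mu^2r)^{-1/2}$, and this rate is attained in polynomial time.

Our fast algorithm has the factor $\delta^{-3}$, while the optimal factor $\delta^{-1/2}$ is reached only by a convex program that is given the noise level. It would be good to have one algorithm with both advantages. We also do not address the question in \cite{CJN} about asymptotic consistency under Gaussian noise. Our upper bounds depend on $N$ only through its norm, and Theorem~\ref{thm:lb} uses worst-case noise, so sharper Gaussian rates are not excluded.

\begin{thebibliography}{99}\small
\bibitem{ANW} A. Agarwal, S. Negahban and M. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.}, 2012.
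\bibitem{AK} S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{STOC}, 2007.
\bibitem{BK} A. Bhaskara and S. Kumar. Low rank approximation in the presence of outliers. \emph{APPROX}, 2018.
\bibitem{CMF} G. Chen, J. Ma and S. Fattahi. RANSAC revisited: an improved algorithm for robust subspace recovery under adversarial and noisy corruptions. arXiv:2504.09648, 2025.
\bibitem{CDGW} Y. Cheng, I. Diakonikolas, R. Ge and D. Woodruff. Faster algorithms for high-dimensional robust covariance estimation. \emph{COLT}, 2019.
\bibitem{CJN} Y. Cherapanamjeri, P. Jain and P. Netrapalli. Thresholding based efficient outlier robust PCA. arXiv:1702.05571, 2017.
\bibitem{CMY} Y. Cherapanamjeri, S. Mohanty and M. Yau. List decodable mean estimation in nearly linear time. \emph{FOCS}, 2020.
\bibitem{DSz} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
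\bibitem{DKK} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem{DKKLT} I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li and K. Tian. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973, 2020.
\bibitem{DKPP} I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Nearly-linear time and streaming algorithms for outlier-robust PCA. arXiv:2305.02544, 2023.
\bibitem{DHL} Y. Dong, S. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. \emph{NeurIPS}, 2019.
\bibitem{DSt} D. Donoho and P. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 1989.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
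\bibitem{JKL} A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia and K. Tian. Black-box $k$-to-$1$-PCA reductions: theory and applications. arXiv:2403.03905, 2024.
\bibitem{JLT} A. Jambulapati, J. Li and K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. arXiv:2006.06980, 2020.
\bibitem{KLT} O. Klopp, K. Lounici and A. Tsybakov. Robust matrix completion. arXiv:1412.8132, 2014.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 2000.
\bibitem{LMTZ} G. Lerman, M. McCoy, J. Tropp and T. Zhang. Robust computation of linear models by convex relaxation. \emph{Found. Comput. Math.}, 2015.
\bibitem{ML} T. Maunu and G. Lerman. Robust subspace recovery with adversarial outliers. arXiv:1904.03275, 2019.
\bibitem{MM} C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. arXiv:1504.05477, 2015.
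\bibitem{SCV} J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\bibitem{XCM} H. Xu, C. Caramanis and S. Mannor. Outlier-robust PCA: the high-dimensional case. \emph{IEEE Trans. Inform. Theory}, 2013.
\bibitem{XCS} H. Xu, C. Caramanis and S. Sanghavi. Robust PCA via outlier pursuit. \emph{IEEE Trans. Inform. Theory}, 2012.
\end{thebibliography}

\appendix
\section{Supplementary Results and Preliminaries}
We use the Golden--Thompson inequality, $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric $A$ and $B$, together with three known facts.

\begin{fact}[Simultaneous iteration; {\cite[Theorems 6 and 10]{MM}}]\label{fact:svd}
Given $A\in\R^{d\times n}$, an integer $q\ge1$ and $\eta\in(0,1)$, one can compute in time $O(ndq\log(2nd)/\eta)$ a matrix $Z'$ of at most $q$ orthonormal columns in the column space of $A$. With probability at least $0.99$, it satisfies $\|P_\perp^{Z'}A\|_2\le(1+\eta)\sigma_{q+1}(A)$.
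\end{fact}
If $q\ge\min\{d,n\}$, one simply computes a basis of the column space.

\begin{fact}[{\cite[Lemma 1]{LM}, \cite[Propositions 10.1 and 10.3]{HMT}}]\label{fact:gau}
Let $\Gamma\in\R^{q\times d}$ have independent $\mathcal N(0,1/q)$ entries, and fix a vector $y$ and a matrix $X$. The bounds
\[
\tfrac12\|y\|^2\le\|\Gamma y\|^2\le2\|y\|^2
\qquad\text{and}\qquad
\|\Gamma X\|_2\le2\|X\|_2+\|X\|_F/\sqrt q
\]
fail with probability at most $2e^{-q/16}$ and $e^{-q/2}$, respectively.
\end{fact}

\begin{fact}[see \cite{JLT}]\label{fact:tr}
If $0\preceq H'\preceq H$ and $\ell\ge2$, then $\tr (H')^\ell\le\tr(H^{\ell-1}H')$.
\end{fact}
\begin{proof}
Let $v$ be a unit eigenvector of $H'$ with eigenvalue $\theta$. Jensen's inequality gives $v^\top H^{\ell-1}v\ge(v^\top Hv)^{\ell-1}\ge\theta^{\ell-1}$. Multiply by $\theta$ and sum over an eigenbasis.
\end{proof}

\section{Proof of Technical Lemmas}
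\subsection{Proof of Lemma~\ref{lem:retain}}\label{app:retain}
\begin{proof}
Let $x=L^\top u$ and $y=I_Gx$. Incoherence gives $\|y\|^2\ge(1-\beta)\|x\|^2$, and hence
\begin{equation}\label{eq:flat}
y_i^2\le h'\|y\|^2\qquad\text{for all }i .
\end{equation}
Let $P^*$ be the projector onto the space of all such $y$, which is the row space of $LI_G$. We claim that $(\one_G,P^*)$ is feasible. Clearly $0\preceq P^*\preceq I_G$. The entry $P^*_{ii}$ is the maximum of $y_i^2$ over unit vectors in this space. It is therefore at most $h'$ on $G$ and zero on $S$. Finally, $I_G-P^*$ is a projector and $M(I_G-P^*)=N(I_G-P^*)$, so $M(I_G-P^*)M^\top\preceq NN^\top$. This proves the claim.

The optimal weight vector $\bar w$ is the Euclidean projection of $\one$ onto the compact convex set of feasible weight vectors. Thus
\begin{equation}\label{eq:proj}
\langle\one-\bar w,\,w-\bar w\rangle\le0\qquad\text{for every feasible }w .
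\end{equation}
Taking $w=\one_G$ gives
\[
\sum_{i\in G}(1-\bar w_i)^2\le\sum_{i\in S}\bar w_i(1-\bar w_i)\le k/4 .
\]
By Cauchy--Schwarz and \eqref{eq:flat},
\[
\sum_{i\in G}(1-\bar w_i)y_i^2\le\frac{\sqrt k}{2}\Big(\sum_iy_i^4\Big)^{1/2}\le\frac g2\|y\|^2 .
\]
Now let $w$ be feasible with objective within $10^{-4}$ of the minimum. By \eqref{eq:proj}, $\|w-\bar w\|^2\le10^{-4}$, so $w_i\ge\bar w_i-0.01$ for all $i$. Since $1-g/2\ge1/2$,
\[
u^\top LW_GL^\top u=\sum_iw_iy_i^2\ge(1-g/2-0.01)\|y\|^2\ge0.98(1-g/2)(1-\beta)\|x\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:unc}}\label{app:unc}
The lemma is an uncertainty principle of the kind studied by Donoho and Stark~\cite{DSt}: a vector cannot be both nearly supported on $S$ and nearly fixed by a positive contraction with small diagonal.
\begin{proof}
Since $0\preceq P\preceq W$, the rows and columns of $P$ with $w_i=0$ vanish. Hence $P=W^{1/2}\Pi W^{1/2}$ for a matrix $\Pi$ with $0\preceq\Pi\preceq I$ and $\Pi_{ii}\le h'$. Let $K=[\Pi^{1/2}\ \ I_S]$. Then $KK^\top=\Pi+I_S$, while
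\[
K^\top K=\begin{pmatrix}\Pi&0\\0&I_S\end{pmatrix}+\begin{pmatrix}0&\Pi^{1/2}I_S\\I_S\Pi^{1/2}&0\end{pmatrix}.
\]
It follows that
\[
\|\Pi+I_S\|_2\le1+\|\Pi^{1/2}I_S\|_F=1+\Big(\sum_{i\in S}\Pi_{ii}\Big)^{1/2}\le1+g .
\]
Conjugating by $W^{1/2}$ gives $P+W_S\preceq(1+g)W$. Therefore $(W-P)+W_G=2W-P-W_S\succeq(1-g)W$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:safe}}\label{app:safe}
\begin{proof}
Say that a call to \textsc{Filter} is \emph{safe} if $\sum_{i\in G}w_i\tau_i\le b$ when it starts. View a call as $j$ consecutive steps, each removing $w_i\tau_i/\tau_{\max}$ from the current $w_i$. Before each step, $\sum_iw_i\tau_i>b/\xi$. So in a safe call, at most a $\xi$ fraction of the removed weight belongs to inliers.

Let $\Delta=\sum_i(1-w_i)$ and $\Delta_G=\sum_{i\in G}(1-w_i)$. As long as all calls have been safe, $\Delta_G\le\xi\Delta$ and $\Delta\le k+\Delta_G$. These give $\Delta\le k/(1-\xi)$ and $h\Delta_G\le\xi\beta/(1-\xi)\le\xi$. Since $1-\beta-\xi\ge1/2$, inequality \eqref{eq:keep} then yields
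\begin{equation}\label{eq:half}
LW_GL^\top\succeq\tfrac12LL^\top .
\end{equation}
It remains to show, by induction over the calls, that all of them are safe.

\emph{Stage 1.} We have $\sigma_{2r+1}(D)\le\sigma_{r+1}(N)\le\min\{\|N\|_2,\|N\|_F/\sqrt r\}\le\bar s$. Hence $\Psi MW_G^{1/2}=\Psi DW_G^{1/2}$ is within Frobenius distance $\bar s\|\Psi\|_F$ of a matrix of rank at most $2r$. Its squared singular values after the first $2r$ therefore sum to at most $\bar s^2\|\Psi\|_F^2$. Each of the first $2r$ is at most $\|\Psi MW^{1/2}\|_2^2$. Thus $\sum_{i\in G}w_i\tau_i=\|\Psi MW_G^{1/2}\|_F^2\le b$.

\emph{Later calls.} Let $w$ denote the weights with which the current $B$ was formed. By induction, they satisfy \eqref{eq:half}. Put $\bar L=B^{-1/2}Z^\top L$ and $\bar N=B^{-1/2}Z^\top N$, so that $A_i=\bar L_i+\bar N_i$ for $i\in G$. The definition of $B$ gives
\[
\|AW^{1/2}\|_2\le1,\qquad \|\bar N\|_2\le\|\bar N\|_\star\le s/\sqrt\lambda=\xi^2 .
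\]
So $\|\bar LW_G^{1/2}\|_2\le1+\xi$. The rows of $\bar L$ lie in the row space of $L$. By incoherence and \eqref{eq:half},
\[
\|\bar L_i\|\le\sqrt h\,\|\bar L\|_2\le\sqrt{2h}\,\|\bar LW_G^{1/2}\|_2\le\rho .
\]
In Stage~2, the guarantee of \textsc{Clip} now gives $\tau_i\le\|\bar N_i\|_{Y_t}^2$ for $i\in G$. These scores sum to at most $\tr(Y_t\bar N\bar N^\top)\le\xi^4\tr Y_t$. In the last call for $\star=F$, we have $\tau_i\le\|\bar N_i\|^2$ for $i\in G$, and these scores sum to at most $\|\bar N\|_F^2\le\xi^4$. Both kinds of call are safe.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
\begin{proof}
Let $H=\PZ MWM^\top\PZ$, and consider the potential $\tr H^\ell$. Fix a round. Let $H_0$, $H_1$ and $H_2$ be the values of $H$ at its start, after $Z$ is enlarged, and after filtering. Put $\Phi_j=\tr H_j^\ell$. The matrix $H_1$ is a compression of $H_0$, and $H_2\preceq H_1$. Hence $\Phi_2\le\Phi_1\le\Phi_0$ for every outcome of the random choices.

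Let $w$ and $w'$ be the weights before and after the round. Put $K=H_1^{(\ell-1)/2}$ and $X=KMW^{1/2}$. Then $\Psi=\Gamma K$ and $K=K\PZ$, so $XX^\top=H_1^\ell$. Call the round \emph{good} if all of the following hold:
\begin{itemize}
\item \textsc{Top} meets its guarantee;
\item the first bound of Fact~\ref{fact:gau} holds for every column of $K$ and of $KM$;
\item the second bound of Fact~\ref{fact:gau} holds for $X$.
\end{itemize}
The matrix $\Gamma$ is drawn after $K$ and $X$ are determined. So, conditionally on the past, the round fails to be good with probability at most $0.01+2(n+d)e^{-q/16}+e^{-q/2}\le1/2$.

In a good round,
\[
\|X\|_2^2=\|H_1\|_2^\ell\le\Big(1+\frac1{2\ell}\Big)^{2\ell}\sigma_{q+1}(H_0)^\ell\le\frac{e\,\Phi_0}{q},\qquad \|X\|_F^2=\Phi_1\le\Phi_0 .
\]
Therefore $\|\Psi MW^{1/2}\|_2^2=\|\Gamma X\|_2^2\le(2\sqrt e+1)^2\Phi_0/q\le19\Phi_0/q$. By H\"older's inequality and $d^{1/\ell}\le e$,
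\[
\|\Psi\|_F^2\le2\tr H_1^{\ell-1}\le2e\,\Phi_0^{1-1/\ell}.
\]
Fact~\ref{fact:tr} and the stopping rule of \textsc{Filter} now give
\[
\Phi_2\le\tr(KH_2K)=\sum_iw'_i\|KM_i\|^2\le2\sum_iw'_i\tau_i\le\frac{2b}{\xi}
\le\frac{76r}{\xi q}\,\Phi_0+\frac{4e\bar s^2}{\xi}\,\Phi_0^{1-1/\ell}.
\]
For $c\ge304$, the first term is at most $\Phi_0/4$. The second is at most $\Phi_0/4$ whenever $\Phi_0^{1/\ell}\ge44\bar s^2/\xi$. So every good round halves the potential until it is at most $(44\bar s^2/\xi)^\ell$.

The potential starts at no more than $\|M\|_F^{2\ell}$, and $\bar s\ge\epsilon\xi^3/\sqrt r$. Hence $O(\ell\Lambda)$ good rounds suffice, which is at most $T_1/4$ for large $c$. The number of good rounds stochastically dominates a binomial variable with parameters $T_1$ and $1/2$. By Hoeffding's inequality, it is at least $T_1/4$ with probability at least $1-e^{-T_1/8}$. On this event, Stage~1 ends with $\|\PZ MW^{1/2}\|_2^2\le(\tr H^\ell)^{1/\ell}\le44\bar s^2/\xi$.
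\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}\label{app:contract}
At step $t$, the residual is small only outside the range of $P_t$. We show that no direction lies in these ranges often, and then average the decompositions $A=X_t+R_t$.
\begin{proof}
Write $T=T_2$, and let $W^{(t)}$ be the weight matrix after the $t$th call to \textsc{Filter} in the round. The stopping rule gives $\tr(Y_tR_tW^{(t)}R_t^\top)\le\xi^3\tr Y_t$. By the definition of $P_t$, we have $\xi^2P_t\preceq R_tW^{(t)}R_t^\top$. Hence $\tr(Y_tP_t)\le\xi\tr Y_t$. Since $e^{P_t}=I+(e-1)P_t$, the Golden--Thompson inequality yields
\[
\tr Y_{t+1}\le\tr(Y_te^{P_t})\le(1+2\xi)\tr Y_t .
\]
Let $\bar P=\frac1T\sum_{t\le T}P_t$. Then $e^{T\|\bar P\|_2}\le\tr Y_{T+1}\le me^{2\xi T}$. As $T\ge\xi^{-1}\log m$, we obtain
\begin{equation}\label{eq:avg}
\|\bar P\|_2\le3\xi .
\end{equation}

Put $\Omega=(W'_S)^{1/2}$. Since $W'_S\preceq W^{(t)}$, the definition of $P_t$ gives $\|(I-P_t)R_t\Omega\|_2\le\xi$. The matrix $X_t\Omega$ has at most $k$ nonzero columns, each of length at most $(1+\xi)\rho$. Using $2hk=1-16\xi$,
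\[
\|X_t\Omega\|_2\le(1+\xi)^2\sqrt{2hk}\le(1+3\xi)(1-8\xi)\le1-5\xi .
\]
Averaging over $t$, we get
\[
\|(I-\bar P)A\Omega\|_2=\Big\|\frac1T\sum_{t\le T}(I-P_t)(X_t+R_t)\Omega\Big\|_2\le1-4\xi .
\]
With \eqref{eq:avg}, this gives $\|A\Omega\|_2\le(1-4\xi)/(1-3\xi)\le1-\xi$. Thus $AW'_SA^\top\preceq(1-\xi)I$, and conjugating by $B^{1/2}$ proves the lemma.
\end{proof}

\section{Fast Projection Operator}\label{app:clip}
We implement $\textsc{Clip}(a,Y)$ by bisection on a Lagrange multiplier, as \cite{CJN} do for their ellipsoid projection. In Algorithm~\ref{alg:fast}, we always have $I\preceq Y\preceq e^{T_2}I$.

If $\|a\|\le(1+\xi)\rho$, return $a$. Otherwise, for $\theta>0$, let $x(\theta)=(Y+\theta I)^{-1}Ya$. This vector minimizes $\|a-x\|_Y^2+\theta\|x\|^2$. So $\|a-x(\theta)\|_Y\le\|a-y\|_Y$ whenever $\|y\|\le\|x(\theta)\|$, and any $\theta$ with $\rho\le\|x(\theta)\|\le(1+\xi)\rho$ gives a valid output.

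In an eigenbasis of $Y$, each coordinate of $x(\theta)$ is the corresponding coordinate of $a$ multiplied by $\gamma/(\gamma+\theta)$, where $\gamma\ge1$ is an eigenvalue. Hence $\log\|x(\theta)\|$ is a decreasing, $1$-Lipschitz function of $\log\theta$. Moreover,
\[
\|x(\xi)\|\ge\frac{\|a\|}{1+\xi}>\rho,\qquad \big\|x\big(e^{T_2}\|a\|/\rho\big)\big\|\le\rho .
\]
Bisect on $\log\theta$ between these two values, keeping the norm at least $\rho$ at the left endpoint and at most $\rho$ at the right endpoint. Once the interval has length at most $\log(1+\xi)$, its left endpoint gives a valid output.

Since $\|a\|\le\|M\|_F/\epsilon$ and $\rho\ge n^{-1/2}$, the initial interval has length $O(\Lambda/\xi)$. So $O(\Lambda)$ steps suffice, and each costs $O(m)$ in the eigenbasis. Including the changes of basis, all $n$ columns are clipped in time $\tO(nm^2)$.

\end{document}
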